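# Why Expand? A Short Convergence Proof for FedPart Through One Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

FedPart is a federated learning method in which all $N$ clients train the same one of $M$ parameter groups at a time. Wang et al. (2024) give the rate $O(1/\sqrt{MNT})$ for its mean squared masked gradient over $T$ iterations. Their result assumes smooth losses, stochastic gradients with bounded variance and second moment, and comparable variances under all masks. It uses a tuned learning rate and at most $T^{1/4}/(MN)^{3/4}$ local steps per round.

We prove this theorem, over the same parameter range and with a smaller constant, in three displayed inequalities and without auxiliary lemmas. The proof follows one randomly chosen client, so that masking and averaging together become a single orthogonal projection.

We take the comparability assumption to concern variances, which is how Wang et al. describe and use it. Their displayed formula has first moments instead. We show that, at the prescribed learning rate, the first-moment version does not give the rate with a constant independent of $M$.

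## 1 Introduction

In federated learning, clients take gradient steps on their own data and a server periodically averages their models (McMahan et al., 2017). FedPart (Wang et al., 2024) freezes all but one group of parameters in each round and cycles through the groups. Its main theorem concerns smooth non-convex losses whose stochastic gradients have bounded second moments and comparable variances across masks. With a tuned learning rate and sufficiently frequent averaging, the mean squared gradient of the active group is $O(1/\sqrt{MNT})$.

The existing proof adapts the analysis of local SGD by Yu et al. (2019). It expands the linear and quadratic terms of the smoothness inequality separately. It then converts the error of the averaged gradient into distances between each client and the average. Finally, it bounds each distance by unrolling two trajectories into double sums. Masks and client indices are carried through these calculations.

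To avoid the expansions, we make the client index random. The $N$ local models become one random vector, and the global model is its conditional expectation. Both this expectation and the mask are orthogonal projections. The whole effect of local training is then controlled by two facts: a projection does not increase lengths, and it maps each point to the nearest point of its range. The outer argument, descent followed by telescoping, remains the classical one.

The contributions of this paper are the following:

- We give a short, self-contained proof of the FedPart theorem under its three assumptions (Theorem 1). It recovers the full non-asymptotic bound and lowers the factor $4E^2$ in the drift term to $(E-1)^2$, where $E$ bounds the number of local steps per round.
- We resolve a discrepancy in the third assumption. Read with first moments, it allows the error at the prescribed learning rate to exceed the claimed rate by a factor of order $M$ (Proposition 2). Our proof shows that the loss is never of larger order.

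## 2 Related Work

The analyses closest to ours fall into three groups.

**Local steps, all parameters.** Ghadimi and Lan (2013) analyze non-convex SGD by descent and telescoping. Building on the perturbed iterates of Mania et al. (2017), Stich (2019) studies local SGD through the average of the local models. Yu et al. (2019) treat non-convex objectives, and their proof is the direct ancestor of the FedPart proof. We borrow two ideas from this literature. The proof of Lemma 3.3 in Stich (2019) bounds the spread of the clients by their distance from the last synchronized model. Lian et al. (2017) and Wang and Joshi (2018) treat averaging as a linear operator on stacked models, and our random client is a probabilistic form of that notation. These works do not consider masks.

**One trajectory, inexact gradients.** Ajalloeian and Stich (2020, Lemma 2) prove a descent inequality for biased gradients, and our completion of the square is the same device. Their lemma assumes a pointwise bound on a bias that depends only on the current iterate. It therefore does not directly cover client drift, which depends on the history and is bounded only in mean square. Mohtashami et al. (2022) extend this approach to masked gradients at perturbed points, with a step size scaled by gradient alignment.

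**Local steps, partial parameters.** The theorem proved here is due to Wang et al. (2024), as is the idea of gaining the factor $1/M$ by summing over disjoint masks. Later analyses include FedPLT (Dabaja and El-Azouzi, 2026), for static partial training, and ParaBlock (Wang, Cao and Chen, 2026), which bounds the gradient of the active block under delayed aggregation. They address different algorithms under different assumptions.

## 3 Method

We first describe the algorithm and the idea of the proof. We then state the theorem and compare the proof with the earlier ones.

### 3.1 Partial Network Updates

Client $i$ has the loss $f_i(w)=\mathbb E_{x\sim\mathbf D_i}[\mathcal L(x|w)]$ on $\mathbb R^d$, and the objective is $f=\frac1N\sum_{i=1}^N f_i$. A *permissible mask* is a binary vector with exactly $d/M$ ones, where $M$ divides $d$.

All clients start from the same point $\bar w^0$. Before iteration $t$, the server fixes a permissible mask $S^t$. As in FedPart, this mask is common to all clients, so we omit its client index. Each client then draws a fresh sample $x_i^t\sim\mathbf D_i$, independently of the other clients and of the past, and computes

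$$
w_i^t=w_i^{t-1}-\gamma\,S^t\odot G_i^t,\qquad G_i^t=\nabla\mathcal L(x_i^t|w_i^{t-1}).\tag{1}
$$

Here $\gamma$ is the learning rate and $\odot$ is the entrywise product. Write $\bar w^t=\frac1N\sum_i w_i^t$. A round consists of at most $E$ iterations. At its end every local model is replaced by $\bar w^t$, which leaves the average unchanged.

The masks may follow any rule that depends only on the past. This includes the sequential cycles of FedPart.

### 3.2 Selecting a Random Client

For the analysis only, draw a client $I$ uniformly and independently of the whole run. Let $\mathbb E_I$ denote the average over $I$ with everything else held fixed. The proof rests on two principles, with all lengths measured in root mean square.

**Aggregation is a projection.** The map $X\mapsto S^t\odot\mathbb E_I X$ is an orthogonal projection. It sends $\nabla f_I(\bar w^{t-1})$ to the masked gradient that we want to bound. It sends $\nabla f_I(w_I^{t-1})$ to the expected update direction. The distance between these two images is therefore at most the distance between the two gradients.

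**The average is the nearest common model.** Among all vectors that do not depend on $I$, the closest to $w_I^{t-1}$ is $\bar w^{t-1}$. The model broadcast at the start of the round is one such vector. It is thus enough to bound how far one client has travelled since that broadcast.

### 3.3 Convergence Analysis for FedPart

Let $\xi_i(x,w)=\nabla\mathcal L(x|w)-\nabla f_i(w)$ be the gradient noise. As in the original proof, the noise has mean zero and $f$ has a lower bound $f^*$. Put $\Delta=f(\bar w^0)-f^*$. In the assumptions, $i$, $w$ and $u$ are arbitrary and $x\sim\mathbf D_i$.

**Assumption 1:** Each client loss has an $L$-Lipschitz gradient:

$$
\|\nabla f_i(w)-\nabla f_i(u)\|\le L\|w-u\|.\tag{2}
$$

**Assumption 2:** The stochastic gradients satisfy

$$
\mathbb E_x\|\xi_i(x,w)\|^2\le\sigma^2,\qquad \mathbb E_x\|\nabla\mathcal L(x|w)\|^2\le G^2.\tag{3}
$$

**Assumption 3:** Any two permissible masks $S,S'$ give comparable variances:

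$$
\mathbb E_x\|S\odot\xi_i(x,w)\|^2\le k^2\,\mathbb E_x\|S'\odot\xi_i(x,w)\|^2.\tag{4}
$$

Wang et al. (2024) introduce Assumption 3 as a condition on variances, and (4) is the inequality used in their proof. Their displayed statement of the assumption omits the squares. Appendix B shows that the squares are needed.

**Theorem 1:** Under Assumptions 1–3, for all integers $T,E\ge1$ and every $0<\gamma\le1/L$,

$$
\frac1T\sum_{t=1}^T\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2\le\frac{2\Delta}{\gamma T}+\gamma^2(E-1)^2G^2L^2+\frac{L\gamma k^2\sigma^2}{MN}.\tag{5}
$$

In particular, if $\gamma=\sqrt{MN}/(L\sqrt T)$ and $E\le T^{1/4}/(MN)^{3/4}$, then

$$
\frac1T\sum_{t=1}^T\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2\le\frac{2L\Delta+G^2+k^2\sigma^2}{\sqrt{MNT}}=O\!\left(\frac1{\sqrt{MNT}}\right).\tag{6}
$$

The complete proof is in Appendix A. The conditions on $\gamma$ and $E$ are exactly those of the original proof. Its bounds have $4E^2$ in place of $(E-1)^2$ in (5), and $4G^2$ in place of $G^2$ in (6), so Theorem 1 implies both.

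### 3.4 Comparison with Earlier Proofs

Table 1 shows where the savings occur. The main one is that the gradient-error estimate and the client-deviation lemma become the single line (8). The trajectory of the average is never unrolled, and no double sums arise.

*Table 1: Steps of the two proofs.*

| Step | Wang et al. (2024), following Yu et al. (2019) | Appendix A |
|---|---|---|
| One-step descent | Two terms expanded separately and recombined, in five displays | One square, (7) |
| Error of the averaged gradient | Four-line Jensen argument over clients | First inequality of (8) |
| Client deviation | Six-line estimate of double sums (Lemma 1 of Yu et al.) | Rest of (8) |
| Noise | Independence and disjoint masks | The same argument, (9) |

Assumption 3 and the size of the mask enter only in the last inequality of (9). For any binary mask, Assumption 2 alone gives the bound $\sigma^2/N$ there. This has two consequences.

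**Without Assumption 3.** Under Assumptions 1 and 2 alone, (5) and (6) hold with $k^2$ replaced by $M$. If the constant in the $O(\cdot)$ may depend on $M$, the rate therefore holds under either reading of Assumption 3.

**With full network rounds.** Suppose that a predetermined fraction $\rho$ of the iterations train all parameters, as in the warm-up phase of FedPart. Under Assumptions 1–3, both bounds then hold with $k^2$ replaced by $k^2+\rho M$.

## 4 Conclusion and Limitation

Following a random client turns masked aggregation into one projection. Under Assumptions 1–3, the FedPart theorem then follows from a completed square, a distance bound and a variance bound. These tools are classical, and our contribution is their arrangement together with the example in Appendix B.

Like the original theorem, ours covers SGD updates with full client participation and bounded second moments. It controls only the gradient of the active group, so it does not by itself show that FedPart reaches a stationary point faster than full network training. The example in Appendix B concerns only the prescribed learning rate.

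## Appendix A: Proof for the Convergence Rate

Let $I$ be a uniformly random client, independent of the run. In this appendix, write $|X|=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$. All expectations below are finite by Assumption 2. In this norm, $\mathbb E_I$ is the orthogonal projection onto the vectors that do not depend on $I$.

Fix $t$ and let $PX=S^t\odot\mathbb E_IX$, so that $|PX|\le|X|$. Put $w=w_I^{t-1}$ and $\bar w=\mathbb E_Iw=\bar w^{t-1}$. Define $a=P\nabla f_I(\bar w)$, $h=P\nabla f_I(w)$ and $n=PG_I^t-h$. Then $a=S^t\odot\nabla f(\bar w)$ is the vector to be bounded, and (1) gives $\bar w^t=\bar w-\gamma(h+n)$.

Assumption 1 implies $f(\bar w+v)\le f(\bar w)+\langle\nabla f(\bar w),v\rangle+\frac L2\|v\|^2$. The step $v=-\gamma(h+n)$ vanishes outside the mask, so $a$ can replace $\nabla f(\bar w)$ in the inner product. Given the past, $a$ and $h$ are fixed and $n$ has mean zero. Since $L\gamma\le1$,

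$$
|a|^2+\frac2\gamma\,\mathbb E\big[f(\bar w^t)-f(\bar w^{t-1})\big]\le|a|^2-2\,\mathbb E\langle a,h\rangle+|h|^2+L\gamma|n|^2=|a-h|^2+L\gamma|n|^2.\tag{7}
$$

Let $z$ be the common model at the start of the round containing iteration $t$. Then

$$
|a-h|\le L\,|w-\bar w|\le L\,|w-z|\le L\gamma(E-1)G.\tag{8}
$$

The first inequality uses $|PX|\le|X|$ and (2). The second holds because $\bar w=\mathbb E_Iw$ and $z$ does not depend on $I$. The third holds because $w-z$ is a sum of at most $E-1$ steps, each of norm at most $\gamma G$ by (3).

Given the past, the noises of different clients are independent and centered. Hence

$$
|n|^2=\frac1{N^2}\sum_{i=1}^N\big|S^t\odot\xi_i(x_i^t,w_i^{t-1})\big|^2\le\frac{k^2\sigma^2}{MN}.\tag{9}
$$

For the inequality, condition on the past and fix $i$. The variances under $M$ disjoint permissible masks sum to at most $\sigma^2$, so one of them is at most $\sigma^2/M$. Now compare $S^t$ with that mask using (4).

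Insert (8) and (9) into (7) and average over $t=1,\dots,T$. The values of $f$ telescope and $f(\bar w^T)\ge f^*$, which proves (5). Finally, $1\le E\le T^{1/4}/(MN)^{3/4}$ implies $T\ge MN$. Thus $\gamma=\sqrt{MN}/(L\sqrt T)\le1/L$, and substitution gives (6). $\blacksquare$

## Appendix B: Justification of the Squares in Assumption 3

This appendix is not used in the proof of Theorem 1. It concerns the formula displayed by Wang et al. (2024), which requires that for all permissible $S,S'$,

$$
\mathbb E_x\|S\odot\xi_i(x,w)\|\le k\,\mathbb E_x\|S'\odot\xi_i(x,w)\|.\tag{10}
$$

Rare large errors can concentrate the variance in the active group while keeping the first moments comparable. This can happen even under the cyclic schedule of FedPart.

**Proposition 2:** Let $d=M\ge2$, $N=E=1$ and $\gamma=\sqrt{M/T}$. Let the masks visit the coordinates cyclically, one per iteration. For every sufficiently large $T$, there is a problem with $\Delta\le1$ that satisfies Assumptions 1 and 2 and condition (10), with $L=1$, $\sigma^2=2$, $G^2=3$ and $k=2$, such that

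$$
\frac1T\sum_{t=1}^T\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2\ge\frac{M}{3\sqrt{MNT}}.
$$

For these constants, the bound of Wang et al. is at most $22/\sqrt{MNT}$. It therefore fails under (10) once $M>66$.

**Proof.** Assume $T>M$, so that $0<\gamma<1$.

*The loss.* Let $f(w)=\frac12\|w\|^2$ on the unit ball and $f(w)=\|w\|-\frac12$ outside it. Its gradient is the projection onto the ball, so it is 1-Lipschitz and has norm at most 1.

A sample is a pair $x=(Y,Z)$ of independent variables. The variable $Y$ is uniform on $\{\pm M^{-1/2}\}$. The variable $Z$ takes each value $\pm M^{1/2}$ with probability $1/(2M)$ and is zero otherwise. For a $C^1$ function $\psi$ with $\|\nabla\psi\|\le1$, chosen below, set

$$
\mathcal L(x|w)=f(w)+Y\langle\mathbf 1,w\rangle+Z\psi(w).
$$

The noise $\xi=Y\mathbf 1+Z\nabla\psi(w)$ is centered, and $\mathbb E\|\xi\|^2=1+\|\nabla\psi(w)\|^2\le2$. This gives Assumption 2. Since $\mathbb E|Y|=\mathbb E|Z|=M^{-1/2}$, Jensen's inequality and the triangle inequality place the first absolute moment of each coordinate of $\xi$ in $[M^{-1/2},2M^{-1/2}]$. Permissible masks are single coordinates here, so (10) holds with $k=2$.

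*The trajectory.* Let $j(t)$ be the coordinate trained at iteration $t$, and let $(Y_t,Z_t)$ be the sample. Define

$$
y^0=\alpha\mathbf 1,\qquad y^t=y^{t-1}-\gamma\big(y^{t-1}_{j(t)}+Y_t+Z_t\big)e_{j(t)}.
$$

A coordinate that has been updated $m$ times equals

$$
(1-\gamma)^m\alpha-\gamma\sum_{s=0}^{m-1}(1-\gamma)^sU_s,\tag{11}
$$

where the $U_s$ are independent copies of $Y+Z$. They satisfy $|U_s|\le2\sqrt M$ and $\mathbb EU_s^2\ge1$.

The set $R_t$ of possible values of $y^t$ is finite. At two different times, some coordinate has different update counts. By (11), the sets $R_0,\dots,R_{T-1}$ are therefore pairwise disjoint for all but finitely many $\alpha$. Fix such an $\alpha\in(0,1/(2\sqrt M))$ and start from $\bar w^0=y^0$. Then $\Delta\le1/8$.

Choose disjoint closed balls of a common radius $r>0$ around the points of these sets. On the ball around $p\in R_{t-1}$, put

$$
\psi(w)=\langle e_{j(t)},w-p\rangle\,(1-\|u\|^2)^2,\qquad u=(w-p)/r,
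$$

and put $\psi=0$ outside the balls. With $b=\|u\|^2\in[0,1]$, the gradient on this ball is

$$
\nabla\psi(w)=\big[(1-b)^2\,\mathrm{Id}-4(1-b)\,uu^\top\big]e_{j(t)}.
$$

The matrix vanishes at $b=1$, and its eigenvalues $(1-b)^2$ and $(1-b)(1-5b)$ lie in $[-1,1]$. Hence $\psi$ is $C^1$, $\|\nabla\psi\|\le1$ and $\nabla\psi(p)=e_{j(t)}$. By induction, the FedPart iterates coincide with $y^t$ as long as $y$ stays in the unit ball.

*The lower bound.* Let $q$ be the probability that one of $y^0,\dots,y^{T-1}$ lies outside the unit ball. On that event, the random term of (11) exceeds $1/(2\sqrt M)$ in absolute value for some coordinate and time.

For independent centered variables with $|X_s|\le c_s$, the inequality of Hoeffding (1963) states that

$$
\Pr\Big(\Big|\sum_sX_s\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2\sum_sc_s^2}\Big).
$$

Here $\sum_sc_s^2\le4M\gamma/(2-\gamma)\le4M\gamma$. A union bound gives

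$$
q\le2MT\exp\Big(-\frac1{32M^2\gamma}\Big),
$$

which is $o(\gamma)$ as $T\to\infty$ with $M$ fixed.

Each coordinate of $y^t$ is a convex combination of $\alpha$ and the $-U_s$, so its square is at most $4M$. With $m=\lfloor(t-1)/M\rfloor$, the variance of (11) therefore gives

$$
\mathbb E\|S^t\odot\nabla f(\bar w^{t-1})\|^2\ge\mathbb E\big[(y^{t-1}_{j(t)})^2\big]-4Mq\ge\frac\gamma2\big(1-(1-\gamma)^{2m}\big)-4Mq.
$$

Each value of $m$ occurs at most $M$ times, so the average of $(1-\gamma)^{2m}$ over $t$ is at most $M/(\gamma T)=\gamma$. The average of the left side is thus at least $\frac\gamma2(1-\gamma)-4Mq$. For large $T$ this is at least $\gamma/3=M/(3\sqrt{MNT})$. $\blacksquare$
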